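\documentclass[12pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{definition}{Definition}[chapter]
\newtheorem{prop}{Proposition}[chapter]
\newtheorem{lemma}{Lemma}[chapter]
\newtheorem{cor}{Corollary}[chapter]
\newtheorem{example}{Example}[chapter]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\hf}{\mathfrak{h}}
\newcommand{\nf}{\mathfrak{n}}
\newcommand{\af}{\mathfrak{a}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Lie}{Lie}

\begin{document}
\title{Zero Topological Entropy Forces Lie Structure in Reversible or Volume-Preserving Controllable Switched Systems on Compact Manifolds}
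\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie-algebraic assumptions are a standard means of bounding the topological entropy of a switched system. In this paper we ask when such structure is necessary. We consider controllable switched systems of $C^\infty$ vector fields on a compact manifold without boundary which are either reversible (the negative of each mode is a mode) or volume-preserving. The Lie algebra of the modes may be infinite-dimensional. We prove that either some periodic switching signal has positive entropy, or a finite cover of the system is a tower of fiber bundles of three explicit types, in which case every switching signal has zero entropy. In the volume-preserving case, the second alternative holds exactly when the linearized system is simultaneously block triangular with orthogonal diagonal blocks. On a manifold of negative Euler characteristic, every system in these two classes has a periodic signal of positive entropy.
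\end{abstract}

\tableofcontents

\chapter{Introduction}

Topological entropy, defined by Adler, Konheim and McAndrew \cite{akm} and recast by Bowen \cite{bowen}, is the exponential rate at which the number of distinguishable trajectories of a system grows with time. The first distinction it draws is between zero and positive entropy. For a single diffeomorphism, little is known about the zero-entropy class outside low dimensions and generic settings \cite{cp}. The distinction also matters in control, where entropy measures the data rate needed to observe the state \cite{savkin}.

A switched system follows one of several vector fields, called modes, according to a switching signal. Switching can produce behavior which no mode has alone, and the classical way to rule this out is to examine the Lie algebra of the modes. For linear modes, solvability preserves stability \cite{lhm}, and Agrachev and Liberzon \cite{al} determined how far criteria of this kind can go. Schmidt \cite{schmidt} brought the method to entropy, using simultaneous diagonal and triangular forms to estimate it from eigenvalues and activation times; see \cite{yslh} for the developed linear theory. For nonlinear modes, there are estimates in terms of matrix measures and traces of Jacobians \cite{ylh,yl}.

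Lie structure is imposed in \cite{schmidt} because without it the mixing of directions by different modes appears intractable. This raises the converse question: \emph{is structure the only thing that can prevent switching from generating entropy?} For nonlinear modes it is not evident what ``structure'' should mean. Arbitrary modes on a circle have zero entropy, and so do arbitrary linear modes acting on projective space, although their Lie algebras can be far from solvable.

We answer the question for controllable $C^\infty$ systems on a compact manifold without boundary which are either \emph{reversible} (the negative of each mode is a mode) or \emph{conservative} (the modes preserve a smooth volume). We assume nothing about the dimension of the manifold or of the Lie algebra. Theorem \ref{thm:main} states that exactly one of the following holds.
\begin{enumerate}
\item Some periodic switching signal has positive entropy.
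\item A finite cover of the system is a tower of invariant fiber bundles, each of which is \emph{affine} (with eigenvalues of modulus one), \emph{projective}, or \emph{scalar} (a circle, or a torus deformed along a single direction). In this case every switching signal, periodic or not, has zero entropy.
\end{enumerate}
Adjoining the negatives of the modes does not change their Lie algebra. So for bracket-generating modes, the tower condition is the weakest condition on the Lie algebra alone that guarantees zero entropy. This is a counterpart, for nonlinear entropy, of the maximality theorem in \cite{al}.

Two consequences are easy to apply. For a controllable conservative system, zero entropy for all signals is equivalent to a simultaneous triangular form for the linearization, so a single Floquet multiplier off the unit circle forces a chaotic periodic signal (Corollary \ref{cor:cons}). On a manifold of negative Euler characteristic, such as a surface of genus two, every controllable reversible or conservative system has a chaotic periodic signal (Corollary \ref{cor:top}). We do not settle the case of controllable systems which are neither reversible nor conservative.

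The closest earlier result known to us is due to Lakatos and Tal \cite{lt}: a group of diffeomorphisms of the two-sphere which properly extends the M\"obius group contains an element of positive entropy. Their groups need not be generated by flows, but the manifold and a transitive subgroup are prescribed. For stochastic flows, Baxendale \cite{bax} showed that degeneracy of the Lyapunov exponents forces invariant geometric structures. That result concerns almost every random signal and does not produce a periodic one. The form of our conclusion recalls Furstenberg's structure theorem for distal flows \cite{furst}.

The proof studies an invariant foliation of least dimension, using the work of Molino and of Caron and Carri\`ere. If its leaves are curves, or if the Lie algebra along them is finite-dimensional, we obtain one floor of the tower. Otherwise the theory of Cartan and Guillemin identifies the algebra formally, and we unfold a tangency to create a horseshoe.

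The paper is arranged as follows. In \S2 we fix definitions and collect two lemmas on controllability. In \S3 we define towers and show that they have zero entropy. In \S4 we describe the Lie algebra along a smallest invariant foliation. In \S5 we prove the main theorem, case by case, and derive its consequences.

\chapter{Entropy Preliminaries}

Throughout, $M$ is a compact connected Riemannian manifold of dimension $n$ without boundary, and smooth means $C^\infty$. Given smooth vector fields $f_1,\dots,f_k$ on $M$, consider
\begin{equation}\label{eq:sys}
\dot x=f_{\sigma(t)}(x),
\end{equation}
where $\sigma:[0,\infty)\to\{1,\dots,k\}$ switches finitely often on bounded intervals. Write $\varphi_\sigma(t,x)$ for the solution. A subset of $M$ is \emph{$(T,\e)$-spanning} if every solution stays within $\e$ of a solution starting in that subset for $0\le t\le T$. If $s(T,\e)$ is the least size of such a subset, the entropy is
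\[
h(f_\sigma)=\lim_{\e\to0}\limsup_{T\to\infty}\frac1T\log s(T,\e).
\]

A \emph{word} is a composition of flows $w=e^{t_mf_{i_m}}\circ\dots\circ e^{t_1f_{i_1}}$ with \emph{durations} $t_j>0$. Words form a semigroup $S$, which generates a group $G$; we write $G_p$ for the stabilizer of $p$. The periodic signal which repeats $w$ has entropy $\htop(w)/\sum t_j$. The system is \emph{controllable} if $Sx=M$ for every $x$, and we assume this from now on. It is \emph{reversible} if each $-f_i$ is a mode, so that $S=G$, and \emph{conservative} if the modes preserve a smooth positive volume. In either class, bracket-generating modes are controllable, by the theorems of Chow--Rashevskii and Lobry \cite{lobry}.

The entropy of a diffeomorphism is unchanged by inversion and by lifting to a finite cover. It does not increase on passing to a factor or to a compact invariant subset. We also use two facts about a smooth diffeomorphism $\gamma$ of a compact manifold.
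\begin{itemize}
\item[(E1)] If $\|D_x\gamma^m\|\ge c\lambda^m$ for all $x$ and $m\ge1$, with $c>0$ and $\lambda>1$, then $\htop(\gamma)>0$. This follows from Kozlovski's formula $\htop(\gamma)=\lim\frac1m\log\int\|\Lambda^*D_x\gamma^m\|\,dx$ \cite{koz}.
\item[(E2)] If $\gamma$ preserves a smooth volume and $\htop(\gamma)=0$, then all its Lyapunov exponents vanish almost everywhere. This follows from Pesin's formula \cite{pesin}.
\end{itemize}

Let $\gf$ be the $C^\infty$ closure of the linear span of the fields $g_*f_i$, $g\in G$. It is $G$-invariant. It is a Lie algebra, because $[g_*f_i,Y]$ is a limit of difference quotients of $(ge^{tf_i}g^{-1})_*Y$. If $G$ preserves a subbundle of $TM$, or a metric or conformal structure on a quotient of such subbundles, then so do the flows of $\gf$, since the infinitesimal condition is linear and closed.

By the orbit theorem \cite{suss,stefan}, $\gf(x)=T_xM$ for all $x$. Fix $p\in M$. Composing the flows of $n$ independent fields $g_*f_i$ gives, near any point of $M$, a smooth family $y\mapsto\kappa_y\in G$ with $\kappa_y(p)=y$. We call it a \emph{local section}; near $p$ we take $\kappa_p=\mathrm{id}$. By means of local sections, any $G_p$-invariant subspace of $T_pM$ extends to a smooth $G$-invariant subbundle. The same is true of metrics and conformal structures.

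\begin{lemma}\label{lem:stab}
Let $G$ act on a set on which $S$ is transitive. Then the stabilizer of a point $b$ is generated, as a group, by the words fixing $b$.
\end{lemma}
\begin{proof}
For each point $c$ choose words with $a_cb=c$ and $a'_cc=b$. The stabilizer is generated by $a_b$ and the elements $a_{sc}^{-1}sa_c$ with $s\in S$. Such an element equals $(a'_{sc}a_{sc})^{-1}(a'_{sc}sa_c)$, and both words in parentheses fix $b$.
\end{proof}

The lift of \eqref{eq:sys} to a finite connected cover is again controllable. Indeed, the lifted group has open orbits, so it is transitive. The lifted words returning to a given point of $M$ permute its finitely many preimages, so they induce a permutation group, which is transitive by Lemma \ref{lem:stab}.

Call a word $w$ \emph{regular at $p$} if the $2$-jets at $p$ of the vector fields $(Dw)^{-1}\partial w/\partial t_j$ span $j^2_p\gf$. The $j$-th of these fields is the pullback of $f_{i_j}$ by the first $j-1$ factors of $w$. Thus any word which begins with a regular word is regular.

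\begin{lemma}\label{lem:reg}
There is a word which fixes $p$ and is regular at $p$. Let $w$ be regular at $p$, and let $X$ range over small elements of a finite-dimensional subspace of $\gf$. For $y$ near $p$, one can change the durations of $w$, smoothly in $(X,y)$ and not at all for $X=0$, so that the new word $w'$ satisfies
\[
j^2_p(w'\kappa_y)=j^2_p(w\kappa_ye^X).
\]
\end{lemma}
\begin{proof}
Let $\mathfrak s$ be the span of the fields $s^*f_i$, $s\in S$. Pullback by $s\in S$ injects $j^2_{sx}\mathfrak s$ into $j^2_x\mathfrak s$. By controllability all these spaces have the same dimension, so the injections are bijective. The family $j^2_x\mathfrak s$ is therefore $G$-invariant. It contains the jets of the modes, so it equals $j^2_x\gf$. If a word $u$ is not regular at $p$, it follows that some $(su)^*f_i$ has its jet outside the span belonging to $u$, and the word $e^{f_i}su$ has a larger span. Repeating this gives a regular word, to which we append a word returning to $p$.

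For the second claim, apply the orbit theorem to the action of $G$ on $2$-jets at $p$ of local diffeomorphisms. The orbit $\mathcal O=\{j^2_pg:g\in G\}$ is a weakly embedded submanifold whose tangent spaces are given by $\gf$, and it is preserved by the flows of $\gf$. Regularity says that the map from durations to $\mathcal O$ is a submersion at $w$. The implicit function theorem gives $w'$.
\end{proof}

\chapter{Towers of Switched Systems}

\section{Structure}

An \emph{invariant fibration} is a smooth fiber bundle $M\to B$ with connected fibers which are permuted by $G$. The modes project to a controllable system on $B$. It is reversible or conservative if the original system is; in the second case we push the volume forward. The \emph{fiber group} $\Gamma$ is the group of diffeomorphisms of a fiber $N$ induced by the stabilizer of $N$ in $G$. It is transitive on $N$, and all fibers give conjugate groups.

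\begin{definition}
A group $\Gamma$ of diffeomorphisms of a compact connected manifold $N$ of dimension $q\ge1$ is \emph{elementary} if it is of one of the following types.
\begin{itemize}
\item \emph{Affine.} The bundle $TN$ is trivialized by a $q$-dimensional Lie algebra of vector fields. The group $\Gamma$ preserves this algebra and acts on it with eigenvalues of modulus one.
\item \emph{Projective.} There is a finite covering $\iota$ from $N$ onto a compact orbit of a connected semisimple linear group in a real projective space. Every element of $\Gamma$ covers a projective transformation.
\item \emph{Scalar.} There are a diffeomorphism $N\cong\R^q/\Z^q$ and a vector $v$, with $\R v$ dense in the torus, such that every element of $\Gamma$ has the form $x\mapsto\pm x+a+\psi(x)v$ for a constant $a$ and a periodic function $\psi$.
\end{itemize}
The system \eqref{eq:sys} is a \emph{tower} if some finite connected cover $M_0$ of $M$ has a chain of invariant fibrations $M_0\to M_1\to\dots\to M_r=\{\mathrm{point}\}$ with elementary fiber groups.
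\end{definition}

\begin{example}
Modes on a compact nilmanifold which come from its nilpotent Lie algebra generate an affine group. Linear modes acting on projective space generate a projective group. Every group of circle diffeomorphisms is scalar, with $q=1$. Consequently the modes $\partial_x$, $\partial_y$ and $u_1(x)\partial_x+u_2(x,y)\partial_y$ on the two-torus form a tower for all $u_1,u_2$, although their Lie algebra is usually infinite-dimensional.
\end{example}

The affine type is a form of simultaneous triangularizability, by the following classical lemma (cf.\ \cite{cg}).

\begin{lemma}\label{lem:tri}
Suppose that all elements of a semigroup of real $q\times q$ matrices have only eigenvalues of modulus one. Then the semigroup, and hence the group it generates, is block upper triangular with orthogonal diagonal blocks in a suitable basis.
\end{lemma}
\begin{proof}
By taking a composition series we may assume the semigroup irreducible. It then spans a simple algebra, whose trace form is nondegenerate. Traces on the semigroup are bounded, so pairing with a basis chosen from the semigroup shows that it is bounded. Its closure is a compact semigroup of matrices of determinant $\pm1$, hence a compact group, and so preserves an inner product.
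\end{proof}

A product of $m$ such block triangular matrices with bounded entries has norm $O(m^{q-1})$.

\section{Entropy}

\begin{prop}\label{prop:zero}
If a controllable system is a tower, then $h(f_\sigma)=0$ for every switching signal $\sigma$.
\end{prop}

We need a uniform version of zero entropy. A set is \emph{$\e$-small} for maps $\gamma_1,\dots,\gamma_m$ if its images under $\gamma_j\cdots\gamma_1$, $0\le j\le m$, all have diameter at most $\e$. A group of diffeomorphisms of $N$ is \emph{calm} if, given $\Lambda\ge1$ and $\e,\eta>0$, the following holds for all large $m$: for any $\Lambda$-Lipschitz elements $\gamma_1,\dots,\gamma_m$ of the group, $N$ is a union of at most $e^{\eta m}$ sets which are $\e$-small.

\begin{lemma}
Elementary groups are calm.
\end{lemma}
\begin{proof}
In the affine case, Lemma \ref{lem:tri} shows that $\gamma_j\cdots\gamma_1$ has Lipschitz constant $O(m^{q-1})$ for $j\le m$. Polynomially many sets therefore suffice.

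In the projective case, write $\iota:N\to\mathbb P(V)$. There are $r,C>0$ such that $d(x,y)\le C\,d(\iota x,\iota y)$ whenever $d(x,y)\le r$. Choose $\delta$ with $C\delta\le\min\{\e,r/\Lambda\}$. By compactness there are finitely many linear forms on $V$ such that two nonzero vectors on which they all have the same signs span $\delta$-close lines. Pull these forms back by linear maps representing the $m+1$ compositions $\gamma_j\cdots\gamma_1$. The resulting $O(m)$ forms have $O(m^{\dim V})$ sign patterns. Choose a vector representing $\iota x$ for each $x$. Two points which start $C\delta$-close and have the same pattern remain $C\delta$-close, by induction on $j$. Again polynomially many sets suffice.

In the scalar case, lift the maps to $\R^q$ and take $\e\le1/3$. The oscillation of $\psi$ is bounded in terms of $\Lambda$. So each map sends a segment parallel to $v$ monotonically onto a parallel segment, and increases its length by at most a constant. For any $l$ consecutive maps, a unit segment can therefore be cut into at most $Cl^2/\e$ pieces which are $\e$-small. Put $\delta=\e\Lambda^{-l}$. Call a set \emph{thin} if it has diameter at most $1$ and its projection to $\R^q/\R v$ has diameter at most $\delta$. A thin set lies within $\delta$ of a unit segment parallel to $v$, so it splits into $Cl^2/\e$ sets which are $3\e$-small for the $l$ maps. Their final images are thin, since the maps act isometrically on $\R^q/\R v$. Iterating, we cover the torus by $C_\delta(Cl^2/\e)^{1+m/l}$ sets which are $3\e$-small for $m$ maps. Now take $l$ large.
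\end{proof}

The next lemma is a time-varying form of Bowen's inequality for fibered systems \cite{bowen}.

\begin{lemma}\label{lem:bowen}
Let $\pi:M\to B$ be an invariant fibration. If the fiber group and the action of $G$ on $B$ are calm, then $G$ is calm.
\end{lemma}
\begin{proof}
Finitely many local sections provide elements of $G$, with uniformly bounded bi-Lipschitz constants, carrying a fixed fiber to each of the others. Through them, a sequence of $\Lambda$-Lipschitz elements of $G$ acts on any fiber as a uniformly Lipschitz sequence in the fiber group. So there is $l$ such that, for any $l$ such elements, each fiber is a union of $e^{\eta l}$ sets which are $\e$-small.

Choose $\delta$ so that, if $Z\subset B$ has diameter at most $\delta$, then $\pi^{-1}Z$ lies within $\e\Lambda^{-l}$ of one fiber. Then $\pi^{-1}Z$ is a union of $e^{\eta l}$ sets which are $3\e$-small for the $l$ elements.

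Given a sequence of length $ml$ with $m$ large, cover $B$ by $e^{\eta ml}$ sets which are $\delta$-small. Apply the preceding paragraph to the images of each of them at times $0,l,\dots,(m-1)l$, and intersect the preimages. This covers $M$ by $e^{2\eta ml}$ sets which are $3\e$-small. Other lengths are handled by appending identity maps.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
By the two lemmas, the group of the lifted system on $M_0$ is calm. The transition maps of any signal over time intervals of length at most one are uniformly Lipschitz elements of that group. Hence $s(T,\e)$ grows subexponentially on $M_0$, and therefore on $M$.
\end{proof}

\chapter{Invariant Foliations}

\section{A Smallest Foliation}

In this chapter we assume that the system is controllable, that $n\ge1$, and that \emph{every word has zero entropy}.

Consider all finite connected covers of $M$ and all smooth invariant foliations of positive dimension on them, including the foliation with a single leaf. Choose one of least dimension $d$, denote its tangent bundle by $F$, and replace $M$ by the corresponding cover. If $d=1$, pass to a double cover if necessary so that $F$ is oriented.

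We use Molino's theorem \cite[Ch.~4]{molino}. Suppose that complete vector fields whose flows preserve a foliation span every tangent space of a connected manifold. Then the closures of the leaves are the fibers of a smooth fiber bundle, and on each fiber the foliation is a Lie foliation with dense leaves.

This applies to every invariant foliation, because $\gf(x)=T_xM$, and the resulting fibration is invariant. Let $L$ be the leaf of $F$ through $p$, let $N$ be its closure, and let $\Gamma$ be the fiber group. Let $\nf$ consist of the restrictions to $N$ of the fields of $\gf$ tangent to $N$. Let $\hf\subset\nf$ consist of those which are tangent to $F$. Both Lie algebras are $\Gamma$-invariant.

The flows of $\gf$ permute the fibers and the leaves. So a field of $\gf$ tangent to $F$ at one point of $N$ is tangent to the whole leaf through that point, and by density to $F$ everywhere on $N$. Hence, for every $x\in N$,
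\begin{equation}\label{eq:eval}
\hf(x)=F_x,\qquad \nf/\hf\longrightarrow T_xN/F_x\ \text{ is an isomorphism.}
\end{equation}

\begin{lemma}\label{lem:unif}
Let $N'$ be a fiber of any invariant fibration, with fiber group $\Gamma'$, and let $E\subset TN'$ be a $\Gamma'$-invariant subbundle. Let $V$ be a $\Gamma'$-invariant space of smooth sections of $TN'/E$ such that evaluation at each point is an isomorphism. Then $\Gamma'$ acts on $V$ with eigenvalues of modulus one.
\end{lemma}
\begin{proof}
By compactness, $\|D_x\gamma^m\|\ge c\|\gamma_*^m|_V\|$ for all $\gamma\in\Gamma'$ and $x\in N'$. Applying (E1) to a word preserving $N'$ and to its inverse shows that the word has only eigenvalues of modulus one on $V$. Lemmas \ref{lem:stab} and \ref{lem:tri} extend this to $\Gamma'$.
\end{proof}

\section{The Formal Lie Algebra}

Take Taylor series at $p$, along $L$, of the fields of $\hf$. Let $\Lc$ be the closure of this set among formal vector fields on $\R^d$. Every finite jet of an element of $\Lc$ is the jet of an element of $\hf$. The algebra $\Lc$ is \emph{transitive}, meaning that $\Lc(p)=F_p$, and $G_p$ acts on it by continuous automorphisms.

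\begin{lemma}\label{lem:min}
If $\mathcal A\subset\Lc$ is a subalgebra and the subspace $E=\mathcal A(p)$ has a finite $G_p$-orbit, then $E=0$ or $E=F_p$.
\end{lemma}
\begin{proof}
Local sections show that the $G$-orbit of $E$ in the Grassmann bundle of $TM$ is a finite connected cover of $M$. It carries a tautological invariant subbundle $E'$. By minimality of $d$, it suffices to show that $E'$ is integrable, and by transitivity we need only check this at the point $p'=(p,E)$.

Given two vectors in $E$, choose $X,Y\in\gf$ with these values at $p$, whose $1$-jets along $L$ are those of elements of $\mathcal A$. Then $[X,Y](p)\in E$. Lift $X$ and $Y$, and let $U,V$ be sections of $E'$ which agree with them at $p'$. We have $[X-U,Y-V](p')=0$, while $[X,V]$ and $[U,Y]$ are sections of $E'$. Hence $[U,V](p')\in E'$.
\end{proof}

Let $\K$ denote $\R$ or $\C$. A \emph{model} is one of the following algebras of formal vector fields on $\K^\nu$, regarded as a real Lie algebra: all fields ($\nu\ge1$), divergence-free fields ($\nu\ge2$), Hamiltonian fields ($\nu$ even), or contact fields ($\nu\ge3$ odd). A topological Lie algebra is \emph{simple} if it is nonabelian and has no nontrivial closed ideal. We quote three results about closed transitive algebras of formal vector fields.
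\begin{itemize}
\item[(C1)] Over $\C$, such an algebra satisfies the descending chain condition on closed ideals. Each nonabelian minimal closed ideal is topologically isomorphic to $\Sc[[y_1,\dots,y_m]]$, with $\Sc$ simple and $m\ge0$ \cite{g68}.
\item[(C2)] Over $\R$, such an algebra which is simple and infinite-dimensional is topologically isomorphic to a model. This is part of Cartan's classification of infinite primitive algebras; see \cite{g70}, and \cite{shnider,mt} for the real case.
\item[(C3)] A topological isomorphism between two such algebras which matches the subalgebras vanishing at the origin is induced by a formal change of coordinates \cite{gs}.
\end{itemize}
We also use an elementary fact. Bracketing with a suitable element of a transitive algebra lowers the order of vanishing of any nonzero field which vanishes at the origin. Consequently, a nonzero ideal of a transitive algebra contains a field not vanishing at the origin, and the centralizer of a transitive algebra has dimension at most $d$.

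\begin{prop}\label{prop:model}
If $\dim\hf=\infty$, then $\Lc$ has a $G_p$-invariant closed ideal $\Ic$ which is a model in suitable formal coordinates on $L$.
\end{prop}
\begin{proof}
First we show that $\dim\Lc=\infty$. The stabilizer of $L$ is transitive on $L$, so the $r$-jets of $\hf$ form a vector bundle over $L$. If $\dim\Lc<\infty$, then for some $r$ the $r$-jet of $X\in\hf$ determines its $(r+1)$-jet at every point. Then $j^rX$ satisfies a linear differential equation along each curve in $L$, so $X$ is determined by $j^r_pX$. As $L$ is dense in $N$, this contradicts $\dim\hf=\infty$.

Next, let $I$ be a minimal closed ideal of $\Lc\otimes\C$, and consider its translates under $G_p$ and complex conjugation. Distinct translates commute. The real points of their sum form a nonzero $G_p$-invariant ideal, which is transitive by Lemma \ref{lem:min}. So some finite set of translates already has a transitive sum $J$. If $I$ were abelian, $J$ would lie in its own centralizer, so $J$ and $I$ would be finite-dimensional. If $I$ were finite-dimensional, the action of $\Lc\otimes\C$ on $J$ would have finite-dimensional image and kernel, which is impossible. Thus $I$ is nonabelian and infinite-dimensional.

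No translate can now centralize a transitive algebra, so there are only finitely many translates. Lemma \ref{lem:min} shows that the closed ideal $\Ic=(I+\bar I)\cap\Lc$ is transitive. Hence the only translates are $I$ and $\bar I$, and $\Ic$ is $G_p$-invariant.

Write $I\cong\Sc[[y_1,\dots,y_m]]$ by (C1). If $m>0$, the series of sufficiently high order in $y$ form a nonzero ideal of $I+\bar I$ all of whose elements vanish at $p$. This is impossible, so $I$ is simple. Therefore $\Ic$, which is a real form of $I$ or is isomorphic to $I$, is simple. By (C2) it is isomorphic to a model.

It remains to identify the subalgebra vanishing at $p$. A model is graded, $\Ic=\prod_{j\ge-2}\Ic^j$, where coordinates have weight one, except that the last contact coordinate has weight two. The fields vanishing at the origin of the model form $\Ic^{\ge0}$. For nonzero $X_0\in\Ic^{-a}$ with $a>0$, the map $\ad X_0:\Ic^{j+a}\to\Ic^j$ is onto for every $j$. To see this, integrate along $X_0$ the coefficients of a field, a primitive of its associated closed $(\nu-1)$-form, or its generating function, according to the model.

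Let $\mathcal P$ be an open subalgebra, so that $\mathcal P\supset\Ic^{\ge r}$ for some $r$. Suppose that $\mathcal P$ contains an element whose lowest term is such an $X_0$. Bracketing with this element gives $\mathcal P\supset\Ic^{\ge r-1}$, and by descending induction $\mathcal P=\Ic$. So $\Ic^{\ge0}$ contains every proper open subalgebra. In particular it is $G_p$-invariant and contains the fields vanishing at $p$. Its values at $p$ form a proper subspace of $F_p$, which is zero by Lemma \ref{lem:min}. Now (C3) applies.
\end{proof}

\chapter{Controllable Switched Systems}

\section{Introduction}

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_k$ be $C^\infty$ vector fields on a compact connected manifold without boundary. Suppose that the system \eqref{eq:sys} is controllable, and that it is reversible or conservative. Then the following are equivalent:
\begin{itemize}
\item[(a)] $h(f_\sigma)=0$ for every periodic switching signal $\sigma$;
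\item[(b)] $h(f_\sigma)=0$ for every switching signal $\sigma$;
\item[(c)] the system is a tower.
\end{itemize}
\end{theorem}

What remains to be proved is that (a) implies (c). In the next three sections we keep the assumptions and notation of \S4. Reversibility or conservativity is used only in Lemma \ref{lem:jets}.

\section{Scalar Case}

\begin{prop}\label{prop:scalar}
If $d=1$, then $\Gamma$ is scalar.
\end{prop}
\begin{proof}
By a theorem of Caron and Carri\`ere \cite{cc,carriere}, an oriented one-dimensional Lie foliation with dense leaves on a compact manifold is diffeomorphic to a linear foliation of a torus. So we may take $N=\R^q/\Z^q$ and $F=\R v$.

Lift $\gamma\in\Gamma$ to a map $x\mapsto Ax+u(x)$, with $A\in GL_q(\Z)$ and $u$ periodic. If $\xi$ is a linear form with $\xi(v)=0$, then $\xi(Ax+u(x))$ is constant along lines parallel to $v$. Since $u$ is bounded, $\xi(Av)=0$. Then $\xi\circ u$ is constant along dense lines, hence constant. Thus $Av=\lambda v$ and $u=a+\psi v$.

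The map $\gamma$ acts on constant sections of $TN/F$ as $A$ acts on $\R^q/\R v$. Lemma \ref{lem:unif} and $|\det A|=1$ give $\lambda=\pm1$. The rational subspace $\ker(A-\lambda I)$ contains $v$, so it is all of $\R^q$.
\end{proof}

\section{Finite-Dimensional Case}

\begin{prop}\label{prop:finite}
If $\dim\hf<\infty$, then $M$ has an invariant fibration with fibers of positive dimension whose fiber group is affine or projective.
\end{prop}
\begin{proof}
Let $\iota(x)=\{X\in\hf:X(x)=0\}$ for $x\in N$. By \eqref{eq:eval}, $\iota$ is a smooth map into a Grassmannian of $\hf$, which we embed in a projective space by Pl\"ucker coordinates. It is $\Gamma$-equivariant, so it has constant rank.

Suppose that $\iota$ is not an immersion. The components of its fibers form a $\Gamma$-invariant foliation of $N$ with compact leaves. Transporting it by $G$ gives an invariant foliation of $M$ with compact leaves, hence an invariant fibration by Molino's theorem. Let $N'\subset N$ be the fiber through $p$. The fields of $\gf$ tangent to $N'$ span $TN'$ at every point. If such a field vanishes at $p$, its restriction to $N$ lies in $\iota(p)$, so it vanishes on all of $N'$. The restrictions of these fields to $N'$ therefore form a Lie algebra which trivializes $TN'$. By Lemma \ref{lem:unif} with $E=0$, the fiber group is affine.

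Suppose now that $\iota$ is an immersion. Under $\iota$, the flows of $\hf$ correspond to inner automorphisms of $\hf$. Recall that a connected group of real triangular matrices has a fixed point in every nonempty compact invariant subset of projective space.

If $\hf$ were not semisimple, the last nonzero term $\af$ of the derived series of its radical would be a $\Gamma$-invariant abelian ideal. The unipotent group $e^{\ad\af}$ would fix some point $\iota(x)$. As $\iota$ is an immersion, $\af$ would vanish at $x$, and so everywhere by transitivity of $\Gamma$. Hence $\hf$ is semisimple.

In an Iwasawa decomposition of the group of inner automorphisms, the triangular factor fixes some point $\iota(x)$. The orbit of $\iota(x)$ is then an orbit of the compact factor, so it is compact. It is also the image of a dense leaf, so it equals $\iota(N)$ and has dimension $d$. It follows that $\dim N=d$ and that $\iota$ is a finite covering of this orbit. Thus $\Gamma$ is projective.
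\end{proof}

\section{Infinite-Dimensional Case}

\begin{prop}\label{prop:infinite}
If the system is reversible or conservative and $d\ge2$, then $\dim\hf<\infty$.
\end{prop}

Suppose instead that $\dim\hf=\infty$, and let $\Ic$ be the model on $\K^\nu$ given by Proposition \ref{prop:model}. By Borel's lemma we may take its formal coordinates to be smooth coordinates on $L$ near $p$. Let $H\subset GL(F_p)$ be the connected group whose Lie algebra consists of the linear parts of the fields of $\Ic$ vanishing at $p$. The derivatives of elements of $G_p$ normalize $H$.

If $\nu=1$, then $\K=\C$ and $H=\C^*$. So $G_p$ preserves a conformal structure on $F_p$, and $G$ preserves one on $F$. Then $\hf$ consists of complete conformal vector fields on the surface $L$. By uniformization $\dim\hf\le6$, a contradiction. We may therefore assume $\nu\ge2$.

Let $\Omega$ be the semigroup of derivatives $D_pw|_{F_p}$ of words $w$ which fix $p$ and are regular at $p$. Let $\U$ be the group of scalars of modulus one in $\K$. The next lemma says that, up to such scalars, words realize all of $H$. Its conservative case adapts a familiar idea from $C^1$ dynamics, that of changing eigenvalues by small corrections spread along a long orbit (see, e.g., \cite{bdp}).

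\begin{lemma}\label{lem:jets}
If the system is reversible or conservative, then for every $R\in H$ there is $c\in\U$ with $cR\in\Omega$.
\end{lemma}
\begin{proof}
Let $\Omega'=\{R\in H:\U R\cap\Omega\neq\emptyset\}$. It is a semigroup, and it is open in $H$ by Lemma \ref{lem:reg}. Since $H$ is connected, it suffices to show that $I\in\Omega'$. Fix a word $w$ which fixes $p$ and is regular at $p$. In the reversible case $w^{-1}w$ is a regular word, and we are done.

Now let the system be conservative. The derivative of an element of $G_p$ has determinant $\pm1$ on $T_pM$ and on the tangent space of the base, hence on $T_pN$. By \eqref{eq:eval} and Lemma \ref{lem:unif}, it has determinant $\pm1$ on $T_pN/F_p$, and so on $F_p$. By Lemma \ref{lem:reg}, the elements of $H$ near the identity are such derivatives. This excludes the models of all fields and of contact fields, so $H$ is $SL_\nu(\K)$ or $Sp_\nu(\K)$. The outer automorphism group of $H$ is finite and its centralizer consists of scalars. Hence the derivative on $F_p$ of any element of $G_p$ has a power in $\U H$.

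We first find an element of $\Omega$ with only eigenvalues of modulus one. Take a small neighborhood $U$ of $p$, and identify $F_y$ with $F_p$ by $D\kappa_y$ for $y\in U$. By (E2) and the ergodic theorem, there is $x_0\in U$ whose Lyapunov exponents under $w$ vanish and whose orbit returns to $U$ with positive frequency. Let $x_1,x_2,\dots$ be its successive returns. Let $A_j$ be the derivative along $F$ of the power of $w$ which takes $x_j$ to $x_{j+1}$.

Fix a word which begins with $w$ and takes $p$ to $x_0$, and let $C$ be its derivative along $F$. By regularity, a small change in the durations of $w$ gives a word taking $x_m$ to $p$; let $C_m$ be its derivative along $F$. Then
\[
A=C_mA_{m-1}\cdots A_0C\in\Omega,\qquad\|A^{\pm1}\|=e^{o(m)}.
\]
Let $Z$ be the operator which equals $\log|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of $A$. Its eigenvalues are $o(m)$. It lies in $\Lie H$, by the Jordan decomposition of a power of $A$. Let $\mathcal F$ be the flag obtained by summing the eigenspaces of $Z$ in decreasing order of the eigenvalues.

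Put $B_j=A_{j-1}\cdots A_0C$, with $B_0=C$. Then $B_jZB_j^{-1}\in\Lie H$. By the Iwasawa decomposition, there is a symmetric $Y_j\in\Lie H$ with the same eigenvalues and the same flag as $B_jZB_j^{-1}$. Thus $\|Y_j/m\|\to0$ uniformly in $j$ as $m\to\infty$. For large $m$, Lemma \ref{lem:reg} lets us alter the copy of $w$ applied at each $x_j$, $0\le j<m$, so that the image of $x_j$ is unchanged and $A_j$ is replaced by $A_je^{-Y_j/m}$. The derivative of the altered word is
\[
A\,\bigl(B_{m-1}^{-1}e^{-Y_{m-1}/m}B_{m-1}\bigr)\cdots\bigl(B_0^{-1}e^{-Y_0/m}B_0\bigr)\in\Omega.
\]
Each factor in parentheses preserves $\mathcal F$ and acts on its quotients as $e^{-Z/m}$. So all eigenvalues of this product have modulus one.

Taking a power, we obtain an element of $\Omega'$ with eigenvalues of modulus one. Write it as $R_eR_u$, with commuting elliptic and unipotent parts. Elements of finite order are dense in the compact abelian group generated by $R_e$. Since $\Omega'$ is an open semigroup, it therefore contains a unipotent element. By the Jacobson--Morozov theorem, this element is the image of a unipotent matrix under a homomorphism $SL_2(\R)\to H$, so it is a limit of elements of finite order. Hence $I\in\Omega'$.
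\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:infinite}]
We construct a word of positive entropy. Write the coordinates on $\K^\nu$ as $(x,y)$ or $(x,y,z)$, with $x,y\in\K^\mu$ and with $z\in\K$ present when $\nu$ is odd. Use the symplectic form $\sum dx_i\wedge dy_i$ or the contact form $dz+\sum(x_i\,dy_i-y_i\,dx_i)$ where relevant. Every model with $\nu\ge2$ has the following properties.
\begin{itemize}
\item $H$ contains a diagonal matrix $D$ which expands the $x$ coordinates and contracts the others. In the contact case take $(x,y,z)\mapsto(2x,y/4,z/2)$.
\item $H$ contains the map $R$ with $R\partial_{x_1}=\partial_{y_1}$ and $R\partial_{y_1}=-\partial_{x_1}$ which fixes the other coordinate vectors.
\item $\Ic$ contains a field with $2$-jet $x_1^2\partial_{y_1}$. In the contact case take $x_1^2\partial_{y_1}-\frac13x_1^3\partial_z$.
\end{itemize}
By Lemma \ref{lem:jets}, there are words $g$ and $w$, fixing $p$ and regular at $p$, whose derivatives along $F$ are $c_0D$ and $cR$ with $c_0,c\in\U$. The point $p$ is a hyperbolic fixed point of $g|_L$. Parametrize its local unstable manifold $W^u$ by $\zeta(\xi)=(\xi,O(|\xi|^2))$, $\xi\in\K^\mu$. Write its local stable manifold as $W^s=\{\rho=0\}$, where $\rho$ equals $x$ up to terms of second order. The manifold $w(W^u)$ is tangent to $W^s$ along $\K\partial_{y_1}$, and we unfold this tangency.

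Choose fields $X',X_b\in\gf$ tangent to $L$, with $X_b$ real-linear in $b\in\K$, such that $X'$ has $2$-jet $x_1^2\partial_{y_1}$ along $L$ and $X_b(p)=b\,\partial_{y_1}$. For small $a\in\R$ and $b\in\K$, Lemma \ref{lem:reg} gives a smooth family of words $w_{a,b}$ with the same $2$-jets at $p$ as $we^{aX'+X_b}$. Each of them maps $p$ to a nearby point of $L$, so it preserves $L$.

Intersections of $w_{a,b}(W^u)$ with $W^s$ are the solutions of $\rho(w_{a,b}(\zeta(\xi)))=0$. For $b=0$ the linear part of this equation is $c(0,\xi_2,\dots,\xi_\mu)$. Solve its last $\mu-1$ components for $\xi_2,\dots,\xi_\mu$. With $t=\xi_1$, the remaining equation is
\[
\Phi(t):=Q(t)-c(at^2+b)+O\bigl(|t|^3+|b||t|+|b|^2\bigr)=0,
\]
where $Q:\K\to\K$ is a homogeneous real-quadratic map independent of $a$ and $b$.

Put $Q_a(t)=Q(t)-cat^2$. The real-linear map $DQ_a(1)=DQ(1)-2ac$ is invertible for all but at most two values of $a$. Fix a small $a$ for which it is invertible, and set $b=\e^2Q_a(1)/c$. As $\e\to0$, the functions $\e^{-2}\Phi(\e t)$ converge locally in $C^1$ to $Q_a(t)-Q_a(1)$. This even function has nondegenerate zeros at $t=\pm1$. So for small $\e$, the word $w'=w_{a,b}$ maps $W^u$ to a manifold which meets $W^s$ transversally in $L$ at two distinct points.

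Let $\Delta_1,\Delta_2$ be disjoint small discs in $w'(W^u)$ around these points. Choose $C^1$ neighborhoods $\mathcal U_i$ of $\Delta_i$, among discs in $L$, so small that their members cross $W^s$ transversally and lie in two disjoint compact sets $Z_1,Z_2$. By the inclination lemma \cite[\S6.2]{kh}, for large $l$ the image under $g^l$ of any member of $\mathcal U_1\cup\mathcal U_2$ contains a disc uniformly $C^1$ close to $W^u$. Its image under $w'g^l$ therefore contains a member of $\mathcal U_1$ and a member of $\mathcal U_2$. It follows that every sequence in $\{1,2\}$ is the itinerary through $Z_1,Z_2$ of an orbit of $w'g^l$. Thus $\htop(w'g^l)\ge\log2$, contrary to the assumption that words have zero entropy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:zero} shows that (c) implies (b), and (b) clearly implies (a). Assume (a), so that every word has zero entropy. We prove (c) by induction on $n$, the case $n=0$ being trivial.

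By Propositions \ref{prop:scalar}, \ref{prop:finite} and \ref{prop:infinite}, some finite cover $M'$ has an invariant fibration $M'\to B$ with elementary fiber group and $\dim B<n$. The system on $B$ satisfies the hypotheses of the theorem and condition (a). So some finite cover $B'$ of $B$ has a chain of the required kind. The pullback $M'\times_BB'$ is a finite connected cover of $M$. It fibers over $B'$ with the same fiber and with a subgroup of the previous fiber group, which is again elementary.
\end{proof}

\section{Consequences}

\begin{cor}\label{cor:cons}
For a controllable conservative smooth system on a compact connected manifold without boundary, exactly one of the following holds.
\begin{itemize}
\item[(i)] There are invariant subbundles $0=E_0\subset\dots\subset E_r=TM$ with invariant metrics on the quotients $E_j/E_{j-1}$. In this case $s(T,\e)\le C_\e T^{n(n-1)}$ for all signals and all $T\ge1$.
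\item[(ii)] Some periodic signal has positive entropy.
\end{itemize}
In particular, (ii) holds if some word has a fixed point with a multiplier off the unit circle. It also holds if some field in the Lie algebra of the modes has a zero at which its linearization has an eigenvalue off the imaginary axis.
\end{cor}
\begin{proof}
Under (i), the derivative of $\varphi_\sigma(T,\cdot)$ is a product of $O(T)$ bounded block triangular maps with isometric diagonal blocks. Its norm is $O(T^{n-1})$. This gives the bound on $s(T,\e)$ and excludes (ii). The flows of $\gf$ also preserve the subbundles and metrics, so (i) excludes both conditions in the last two sentences of the statement.

If (ii) fails, the system is a tower. Every $M_j$ carries an invariant volume, so every fiber group preserves a volume. We claim that an element $\gamma$ of a fiber group has only multipliers of modulus one at a fixed point. This holds by definition in the affine case. In the scalar case the multipliers transverse to $v$ are $\pm1$, and the remaining one is determined by the volume.

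In the projective case, represent $\gamma$ by a linear map. Let $V_\lambda$ be the sum of its generalized eigenspaces for eigenvalues of modulus $\lambda$. Recurrent points of the projective transformation lie in the disjoint closed sets $\mathbb P(V_\lambda)$. They are dense in $\iota(N)$ by Poincar\'e recurrence, and $\iota(N)$ is connected, so it lies in one $\mathbb P(V_\lambda)$. The multipliers are then ratios of eigenvalues of equal modulus. This proves the claim.

Any element of $G_p$ has a power which lifts to an element fixing a point of $M_0$, and the multipliers there are those on the successive fibers. So $G_p$ acts on $T_pM$ with eigenvalues of modulus one. Lemma \ref{lem:tri} and local sections give (i).
\end{proof}

\begin{example}
On the sphere $S^n$, $n\ge2$, take rotation fields generating $\mathfrak{so}(n+1)$ together with one further smooth divergence-free mode $f$. The rotations preserve no nontrivial subbundle, and no metric except multiples of the round one. So unless $f$ is itself a rotation field, some periodic signal has positive entropy, however small $f$ may be.
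\end{example}

\begin{cor}\label{cor:top}
Let $M$ be compact, connected and without boundary. Suppose that $\chi(M)<0$, or that $\chi(M)\ne0$ and $\pi_1(M)$ is infinite. Then every controllable smooth system on $M$ which is reversible or conservative has a periodic signal of positive entropy.
\end{cor}
\begin{proof}
Otherwise the system is a tower. The Euler characteristic is multiplicative under finite covers and fiber bundles, and affine and scalar fibers have $\chi=0$. So all the fibers are projective and have $\chi\neq0$. As in the proof of Proposition \ref{prop:finite}, each of them finitely covers a homogeneous space of a compact connected Lie group. By the theorem of Hopf and Samelson \cite{hs}, such a space with $\chi\neq0$ has $\chi>0$ and an isotropy group containing a maximal torus, so its fundamental group is finite. Hence $\chi(M)>0$ and $\pi_1(M)$ is finite, a contradiction.
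\end{proof}

Controllability cannot be dropped: the modes $\pm f$, with $f$ a gradient field on a surface of genus two, have zero entropy for every periodic signal. For controllable systems which are neither reversible nor conservative, towers still have zero entropy, and Propositions \ref{prop:scalar} and \ref{prop:finite} still hold. We do not know whether Proposition \ref{prop:infinite} does.

\end{document}
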